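# The Tracking Limit of Federated Learning with Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optimal model follows a random walk, the known error bound for federated averaging consists of a drift term, a data variability term, and a model variability term. We determine how much of this error is unavoidable when $L$ of $K$ agents are contacted at random in each round. Agents keep collecting data while idle, and letting them report on those data improves the tracking rate. For smooth, strongly convex risks, we give the minimax error for every $L\le K/2$, every drift and noise level, and every distribution of time scales in the model variability, up to a factor that depends only on the condition number. In a large population with fixed differences between agents, the error scales as $\sigma_q^{4/3}$ rather than $\sigma_q$, where $\sigma_q^2$ is the drift variance. When the local risks move together, we also find the exact leading constant. Model variability then disappears, and partial participation multiplies the error of the centralized Kalman filter by a ratio of Bessel functions.

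## I. Introduction

A server coordinates $K$ agents whose risks $P_{k,i}$ change with the round index $i$. Its task is to follow

$$
w_i^o\triangleq\arg\min_{w\in\mathbb R^M}P_i(w),\qquad P_i\triangleq\frac1K\sum_{k=1}^KP_{k,i}.\tag{1}
$$

In round $i$, every agent $k$ obtains data that define a loss $Q_{k,i}$, whose gradient is unbiased for $\nabla P_{k,i}$. The server reaches only a uniformly random set $\mathcal L_i$ of $L\le K/2$ agents. These sets are independent of each other and of all risks and losses. Performance is measured by the mean-square deviation (MSD) $\mathbb E\|w_i^o-w_i\|^2$.

Rizk, Vlaski, and Sayed [1] studied federated averaging (FedAvg) [2] in this setting. Let $\sigma_q^2$, $\sigma_s^2$, and $\epsilon^2$ measure the drift, the data variability per agent, and the model variability. With step-size $1/n$, their steady-state bound has order

$$
\sigma_q^2n+\frac{\sigma_s^2}{Ln}+\frac{\epsilon^2}{Ln},\tag{2}
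$$

and its minimum over $n$ is proportional to $\sigma_q$.

We ask which parts of (2) are forced by the architecture. A *protocol* is any rule that forms $w_{i+1}$ from $\mathcal L_1,\ldots,\mathcal L_i$, independent randomness, and the losses that each agent had collected up to its latest contact. This allows arbitrary local computation and arbitrary messages.

The answer depends on how long the differences between agents last. We describe this by a measure $m$ on lifetimes $\tau\ge1$, defined in Assumption 3. Put

$$
\tau_*\triangleq\min\{\tau,K/L\},\qquad \omega(n)\triangleq\max\{e^{-nL/K}-1/K,\,0\}.
$$

For $\nu$-strongly convex risks, Theorems 1 and 2 show that the optimal MSD has order

$$
\boxed{\;\mathcal R\triangleq\min_{n\in\{1,2,\ldots\}}\left\{\sigma_q^2n+\frac{\sigma_s^2}{\nu^2n\min\{K,Ln\}}+\frac{\omega(n)}{\nu^2L}\int\frac1\tau\ln\Big(1+\frac{\tau_*^2}{n^2}\Big)\,dm(\tau)\right\}.\;}\tag{3}
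$$

In a large population, the data term decays as $n^{-2}$ instead of $n^{-1}$. Model variability costs as much as in (2) only when its lifetime is comparable to $n$.

Theorem 3 gives the exact constant for slow drift when the local risks move together. For scalar risks with common curvature $\nu$ and noise variance $\sigma_s^2$, the optimal MSD is

$$
\boxed{\;(1+o(1))\,\frac{\sigma_q\sigma_s}{\nu\sqrt K}\cdot\frac{J_\theta(\theta)}{J_\theta'(\theta)},\qquad\theta=\frac{2\nu\sigma_qK^{3/2}}{\sigma_sL},\;}\tag{4}
$$

where $J_\theta$ is the Bessel function of the first kind. The first factor is the Kalman error with all $K$ agents. The second is the price of reaching only $L$ of them.

### A. Related Works

The balance between gradient noise and lag is classical [3], with recent treatments in [4], [5]. The analysis in [1] adds agent sampling and unequal local work, but gives no lower bound. Control variates [6] remove model variability from static problems, and local caches are studied for stationary streams in [7].

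The closest recent work is by Dorn et al. [8]. They give each agent its own data window under drift of bounded speed, and prove nearly matching bounds. Their server contacts every agent in every round, so the cost of partial participation does not arise.

| Reference | Participation | Target | Guarantee |
|---|---|---|---|
| [1] | partial | random walk | upper bound for FedAvg |
| [6] | partial | static | upper bound with control variates |
| [8] | full | bounded speed | nearly matching bounds |
| This work | partial | random walk | matching bounds and exact constant |

Several of our tools are borrowed. Estimating change from matched samples, and asking respondents about earlier periods, come from repeated surveys [9], [10]. Telescoping over scales underlies multilevel Monte Carlo [11] and nested versions [13] of SVRG [12]. We also use the Horvitz–Thompson estimator [14], a one-step Newton correction [15], and a Gaussian form of the posterior Cramér–Rao bound [16]. To our knowledge, the limits (3) and (4) are new.

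## II. Algorithm Derivation

Divide time into blocks of $n$ rounds, and let $x_t$ be the server's model at the end of block $t$. Define

$$
G_{k,t}\triangleq\frac1n\sum_{i\in\text{block }t}\nabla Q_{k,i}(x_t),\qquad\bar G_t\triangleq\frac1K\sum_kG_{k,t}.
$$

We would like to take a gradient step along $\bar G_t$. Any agent that kept its data from block $t$ can evaluate $G_{k,t}$ later, even if it was idle throughout that block.

To estimate the mean of vectors $d_k$ held by the agents, the server runs a *poll* over $h$ rounds. Each agent in the set $A$ reached during these rounds answers once, and the server forms

$$
\widehat d\triangleq\frac1{K\pi_h}\sum_{k\in A}d_k,\qquad\pi_h\triangleq1-(1-L/K)^h.\tag{5}
$$

In a large population, polling $G_{k,t}$ for $n$ rounds draws on about $Ln^2$ losses, whereas FedAvg uses $Ln$. This reduces the data variability, but leaves the model variability intact.

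To reduce the latter, we poll differences. Persistent features of an agent cancel between nearby blocks, while older blocks can be polled for longer. For $\ell=0,\ldots,r$, set

$$
t_\ell\triangleq2^\ell\Big(\Big\lfloor\frac{t+1}{2^\ell}\Big\rfloor-1\Big),\qquad h_\ell\triangleq\lceil2^{\ell-1}\rceil n.
$$

Then $t_0=t$, the index $t_\ell$ determines $t_{\ell+1}$, and

$$
t_\ell-t_{\ell+1}\in\{2^\ell,2^{\ell+1}\}.\tag{6}
$$

With $G_{k,u}=0$ for $u\le0$, we have $G_{k,t}=\sum_{\ell=0}^rD_{k,\ell}$, where

$$
D_{k,\ell}\triangleq G_{k,t_\ell}-G_{k,t_{\ell+1}}\quad(\ell<r),\qquad D_{k,r}\triangleq G_{k,t_r}.
$$

Below, $\delta$ is the Lipschitz constant of the gradients.

> **Algorithm 1 (Retrospective Federated Averaging)**
>
> Initialize $x_1$.
>
> 1. For each level $\ell$, at the end of every block whose index is a multiple of $2^\ell$, take that index as $t_\ell$ and poll $D_{k,\ell}$ for $h_\ell$ rounds.
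> 2. During block $t+1$, use the model $w_i=x_t$.
> 3. At the end of block $t+1$, add the results of the polls for $t_0,\ldots,t_r$ to obtain $\widehat G_t$. Set $x_{t+1}=x_t-\widehat G_t/\delta$.

By (6), the $r+1$ polls that make up $\widehat G_t$ occupy disjoint sets of rounds. A contacted agent returns at most $r+1$ vectors. The server stores $O(r)$ vectors, and each agent keeps the data of $O(r)$ blocks.

If a block is long enough to reach everyone with probability at least $1/2$, we use a simpler *census variant*. It requests $G_{k,t}$ during block $t+1$. It steps along $\bar G_t$ if all agents answer, and sets $x_{t+1}=x_t$ otherwise.

## III. Convergence Analysis

### A. Modeling Conditions

For a family of random vectors $Z=(Z_k)$, write $|Z|_2^2\triangleq\frac1K\sum_k\mathbb E\|Z_k\|^2$. For a single vector, $|Z|_p$ is its $L^p$ norm. Define

$$
s_{k,i}(w)\triangleq\nabla Q_{k,i}(w)-\nabla P_{k,i}(w),\qquad s_{k,i}\triangleq s_{k,i}(w_i^o),\qquad b_{k,i}\triangleq\nabla P_{k,i}(w_i^o).
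$$

**Assumption 1.** Each $P_{k,i}$ is $\nu$-strongly convex. Both $P_{k,i}$ and $Q_{k,i}$ have $\delta$-Lipschitz gradients, and $\kappa\triangleq\delta/\nu$. Given all risks, the losses are independent across $(k,i)$ and $s_{k,i}(w)$ has mean zero. Moreover, $|s_{\cdot,i}|_2^2\le\sigma_s^2$.

**Assumption 2.** The minimizers have finite second moments, and $\mathbb E\|w_i^o-w_j^o\|^2\le\sigma_q^2|i-j|$ with $\sigma_q>0$.

This includes the random walk of [1].

**Assumption 3.** We have $|b_{\cdot,i}|_2^2\le\epsilon^2$. There is a measure $m$ on $[1,\infty)$, of mass at most $8\epsilon^2$, with the following property. If $\bar b_k$ and $\bar b_k'$ are averages of $b_{k,i}$ over two windows of $n$ rounds that start at most $h$ rounds apart, where $h\ge n$, then

$$
|\bar b-\bar b'|_2^2\le V(n,h)\triangleq\int\min\Big\{\frac\tau n,\,1,\,\frac h\tau\Big\}\,dm(\tau).\tag{7}
$$

The first part follows from the bound on local minimizers assumed in [1]. The left side of (7) is a version of the Allan variance [17]. If $b_{k,i}$ does not change with $i$, then $m=0$.

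Condition (7) places no restriction on stationary model variability. Indeed, suppose $\frac1K\sum_k\mathbb E\,b_{k,i}^{\mathsf T}b_{k,j}$ depends only on $i-j$. A frequency $\xi\ne0$ enters the left side of (7) with weight at most

$$
\min\Big\{1,\frac{\pi^2}{n^2\xi^2}\Big\}\min\{4,h^2\xi^2\}\le2\pi\min\Big\{\frac\tau n,1,\frac h\tau\Big\},\qquad\tau=\frac\pi{|\xi|},
$$

and frequency zero does not enter. Hence $2\pi$ times the image of the spectral measure under $\xi\mapsto\tau$ is a valid $m$.

In Sections III-B and III-C, $c$ and $C$ denote positive absolute constants.

### B. Error Recursion

**Lemma 1.** *For fixed vectors $d_k$ with mean $\bar d$, the poll (5) is unbiased and*

$$
\mathbb E\|\widehat d-\bar d\|^2\le\frac{2e^{-hL/(2K)}}{hL}\cdot\frac1K\sum_k\|d_k\|^2.
$$

*The indicators $\mathbf 1\{k\in A\}$ have nonpositive pairwise covariances.*

*Proof.* Each indicator has mean $\pi_h$ and variance $v=\pi_h(1-\pi_h)$. Two given agents are both missed with probability

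$$
\Big(\frac{(K-L)(K-L-1)}{K(K-1)}\Big)^h\le(1-\pi_h)^2.
$$

The common covariance $v'$ therefore lies in $[-v,0]$. The variance of $\sum_{k\in A}d_k$ is

$$
(v-v')\sum_k\|d_k\|^2+v'\Big\|\sum_kd_k\Big\|^2\le2v\sum_k\|d_k\|^2.
$$

Finally, with $x=hL/K$, we have $(1-\pi_h)/\pi_h\le1/(e^x-1)\le e^{-x/2}/x$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and let $n^*$ attain the minimum in (3). For a sufficiently large absolute constant $C_0$, take*

$$
n=\max\{5n^*,\lceil C_0\kappa^2\rceil\},\qquad r=1+\Big\lceil\log_2\Big(1+\frac{\epsilon^2}{\nu^2\sigma_q^2}\Big)\Big\rceil.
$$

*Use Algorithm 1 if $e^{-n^*L/K}\ge2/K$, and its census variant otherwise. Then*

$$
\limsup_{i\to\infty}\mathbb E\|w_i^o-w_i\|^2\le C\kappa^4\mathcal R.
$$

*Proof.* Let $\Theta=K/L$, and let $\bar P_t$ be the average of $P_i$ over block $t$. All iterates have finite second moments. Put $e_t=|x_t-w^o_{tn}|_2$ and, for $t>2^{r+1}$,

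$$
\bar e_t=\sigma_q\sqrt n+\max_{t-2^{r+1}\le u\le t}e_u.
$$

Then $|x_{t_\ell}-w_i^o|_2\le\bar e_t$ for every round $i$ of block $t_\ell$.

*Data noise.* The iterate $x_t$ uses only losses from blocks before $t$. The vectors $s_{k,i}(x_t)$ of block $t$ are therefore orthogonal, and

$$
|\bar G_t-\nabla\bar P_t(x_t)|_2^2\le\frac{2(\sigma_s^2+\delta^2\bar e_t^{\,2})}{Kn}.\tag{8}
$$

*Polling noise.* Suppose $e^{-n^*/\Theta}\ge2/K$. The vector $G_{k,t_\ell}$ is the block average of $b_{k,i}+s_{k,i}$, plus a remainder of $|\cdot|_2$-norm at most $\delta\bar e_t$. Blocks $t_\ell$ and $t_{\ell+1}$ start at most $4h_\ell$ rounds apart, and $V(n,4h)\le4V(n,h)$. Thus, for $\ell<r$,

$$
|D_{\cdot,\ell}|_2^2\le C\big(V(n,h_\ell)+\sigma_s^2/n+\delta^2\bar e_t^{\,2}\big).
$$

For $\ell=r$, the same holds with $\epsilon^2$ in place of $V$.

Condition on all losses and on the contacts through block $t_\ell$. This determines $D_{k,\ell}$ and the errors of the polls at higher levels, while the error at level $\ell$ has mean zero. The errors of different levels are thus orthogonal. By Lemma 1 and $\sum_\ell1/h_\ell\le3/n$,

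$$
|\widehat G_t-\bar G_t|_2^2\le\frac CL\left[\sum_{\ell<r}\frac{V(n,h_\ell)}{h_\ell}e^{-h_\ell/(2\Theta)}+\frac{\epsilon^2}{h_r}+\frac{\sigma_s^2}{n^2}+\frac{\delta^2\bar e_t^{\,2}}n\right].\tag{9}
$$

We claim that, for every $\tau\ge1$,

$$
\sum_\ell\frac{e^{-h_\ell/(4\Theta)}}{h_\ell}\min\Big\{\frac\tau n,1,\frac{h_\ell}\tau\Big\}\le\frac C\tau\ln\Big(1+\frac{\tau_*^2}{n^2}\Big).\tag{10}
$$

The lengths $h_\ell$ are $n,n,2n,4n,\ldots$, and there are two cases.

- If $n\le\tau_*$, at most $2+\log_2(\tau_*/n)$ terms have $h_\ell\le\tau_*$, and each is at most $1/\tau$. The others are bounded by $1/h_\ell$ when $\tau_*=\tau$, and by $e^{-h_\ell/(4\Theta)}/\tau$ when $\tau_*=\Theta$. They sum to at most $C/\tau$.
- If $n>\tau_*$, the sum is at most $3\tau/n^2$ when $\tau_*=\tau$. When $\tau_*=\Theta$, it is at most $C\Theta^2/(n^2\tau)$, because $e^{-x}\le x^{-2}$.

This proves (10). Since $h_\ell\ge4n^*$, we also have

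$$
e^{-h_\ell/(2\Theta)}\le e^{-n^*/\Theta}e^{-h_\ell/(4\Theta)}\le2\omega(n^*)e^{-h_\ell/(4\Theta)}.
$$

The choice of $r$ gives $\epsilon^2/h_r\le\nu^2\sigma_q^2$. Integrate (10) against $m$, use $n\ge n^*$, and combine with (8) and (9). For $C_0$ large enough,

$$
\frac1\delta|\widehat G_t-\nabla\bar P_t(x_t)|_2\le\frac{C\sqrt{\mathcal R}}\kappa+\frac{\bar e_t}{8\kappa}.\tag{11}
$$

*Contraction.* The map $x\mapsto x-\nabla\bar P_t(x)/\delta$ contracts by the factor $1-1/\kappa$. Moreover,

$$
|\nabla\bar P_t(w^o_{tn})|_2\le\delta\sigma_q\sqrt n,\qquad|w^o_{(t+1)n}-w^o_{tn}|_2\le\sigma_q\sqrt n.
$$

With (11), this yields

$$
e_{t+1}\le\Big(1-\frac1{8\kappa}\Big)\max_{t-2^{r+1}\le u\le t}e_u+3\sigma_q\sqrt n+\frac{C\sqrt{\mathcal R}}\kappa.\tag{12}
$$

*Census variant.* Here $n^*>\Theta\ln(K/2)$ and $n^*\ge1$, which imply $n\ge5n^*\ge\Theta\ln(2K)$. All agents therefore answer with probability at least $1-Ke^{-n/\Theta}\ge1/2$, independently of $x_t-w^o_{tn}$. The root-mean-square contraction factor is at most $\sqrt{1-1/(2\kappa)}\le1-1/(4\kappa)$. By (8), the bound (11) holds with $\bar G_t$ in place of $\widehat G_t$, so (12) holds again.

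In both cases, iterating (12) gives $\limsup_te_t\le C(\kappa\sigma_q\sqrt n+\sqrt{\mathcal R})$. During block $t+1$, the root-mean-square error is at most $e_t+\sigma_q\sqrt n$. Since $\sigma_q^2n\le C\kappa^2\mathcal R$, the result follows. ∎

### C. A Matching Lower Bound

**Theorem 2.** *Fix any $L\le K/2$ and any parameters $\nu,\delta,\sigma_q,\sigma_s,\epsilon,m$ as above. There is a problem satisfying Assumptions 1–3, whose minimizer is a Gaussian random walk, on which every protocol has*

$$
\liminf_{i\to\infty}\mathbb E\|w_i^o-w_i\|^2\ge c\,\mathcal R.
$$

*Proof.* One coordinate suffices, and by rescaling the losses we may take $\nu=1$.

*The instance.* Let $w_i^o$ start at zero and have independent $\mathcal N(0,\sigma_q^2)$ increments. Let the $s_{k,i}$ be independent $\mathcal N(0,\sigma_s^2)$ variables. Let $\zeta_1,\ldots,\zeta_K$ be independent centered stationary Gaussian sequences with

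$$
\mathbb E\,\zeta_{k,i}\zeta_{k,j}=\frac18\int(1-1/\tau)^{|i-j|}\,dm(\tau).
$$

The three families are independent. Set

$$
b_{k,i}=\zeta_{k,i}-\frac1K\sum_{k'}\zeta_{k',i},\qquad y_{k,i}=w_i^o-b_{k,i}-s_{k,i},\qquad Q_{k,i}(w)=\tfrac12w^2-y_{k,i}w,
$$

and obtain $P_{k,i}$ by dropping $s_{k,i}$.

Consider a unit-variance autoregression with coefficient $1-1/\tau$. A window average has variance at most $\min\{1,2\tau/n\}$. The difference of two window averages at lag at most $h$ has variance at most $2h/\tau$. Centering over agents does not increase $|\cdot|_2$, so Assumption 3 holds.

*Reduction to linear estimators.* Let $\Xi(n)$ be the sum of the last two terms in (3), and put $n=\lfloor\mathcal R/(16\sigma_q^2)\rfloor$. The latest increment of the minimizer is never observed, so the MSD is at least $\sigma_q^2$. This settles the case $n=0$. Otherwise,

$$
\sigma_q^2n\ge\mathcal R/32,\qquad\Xi(8n)\ge\mathcal R/2.\tag{13}
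$$

Fix $T>\max\{4n,K/L\}$ and condition on the contacts. Let $A_j$ be the set of agents reached in rounds $T-j,\ldots,T$, so that $|A_j|\le\min\{K,L(j+1)\}$. By Gaussianity, the best estimate of $w^o_{T+1}$ has the form

$$
\sum_{j<T}\sum_ka_{k,j}\,y_{k,T-j},\qquad a_{k,j}=0\text{ for }k\notin A_j.
$$

Put $a_j=\sum_ka_{k,j}$ and $B_t=1-\sum_{j\le t}a_j$. The error is a sum of three independent parts, and the drift part has variance $\sigma_q^2(1+\sum_{t<T}B_t^2)$. If $\sum_{t<T}B_t^2>n$, the conditional error is at least $\mathcal R/32$. Assume from now on that $\sum_{t<T}B_t^2\le n$.

*Consequences of a small lag.* For $\rho=1-1/\tau$, define

$$
u_{k,j}=\sum_{t\le j}\rho^{j-t}a_{k,t},\qquad u_j=\sum_ku_{k,j}.
$$

The sets $A_j$ increase with $j$, so $u_{k,j}=0$ for $k\notin A_j$. We have $1-B_t=u_t+\tau^{-1}\sum_{j<t}u_j$. Over $0\le t<4n$, the left side has Euclidean norm at least $\sqrt n$. The right side has norm at most $1+4n/\tau$ times that of $u$. Hence

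$$
\sum_{j<4n}u_j^2\ge\frac n{25}\min\Big\{\frac{\tau^2}{n^2},1\Big\}.\tag{14}
$$

Furthermore, the sequence $\rho^j-u_j$ is obtained by passing $B$ through the causal filter $(1-z)/(1-\rho z)$, whose gain is at most 2. Hence

$$
\sum_{j<T}(u_j-\rho^j)^2\le4n.\tag{15}
$$

*Data variability.* At $\tau=1$ we have $u_j=a_j$. By Cauchy–Schwarz and (14), the variance due to $s$ is

$$
\sigma_s^2\sum_{k,j}a_{k,j}^2\ge\sigma_s^2\sum_{j<4n}\frac{a_j^2}{|A_j|}\ge\frac{\sigma_s^2}{25n\min\{K,4Ln\}}.\tag{16}
$$

If $\omega(8n)=0$, this is at least $c\,\Xi(8n)$ and we are done. Suppose $\omega(8n)>0$.

*Model variability.* The variance due to $b$ is $\frac18\int\Gamma(\tau)\,dm(\tau)$, where $\Gamma(\tau)$ is its value for unit-variance autoregressions with coefficient $\rho$. Expanding these in their innovations gives

$$
\Gamma(\tau)=(1-\rho^2)\sum_{j\ge0}\sum_k\Big(u_{k,j}-\frac{u_j}K\Big)^2\ge\frac1\tau\sum_{j<T}\Big(\frac1{|A_j|}-\frac1K\Big)u_j^2.\tag{17}
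$$

Let $C_1$ be a large absolute constant, and first suppose $\tau_*>C_1n$. For $n\le j\le\tau_*/4$, we have $L(j+1)\le K/2$ and $\rho^{2j}\ge1/2$. Using $u_j^2\ge\rho^{2j}/2-(u_j-\rho^j)^2$ and (15),

$$
\Gamma(\tau)\ge\frac1{2L\tau}\sum_{n\le j\le\tau_*/4}\frac{u_j^2}{j+1}\ge\frac1{2L\tau}\Big(\frac14\ln\frac{\tau_*}{8n}-4\Big)\ge\frac c{L\tau}\ln\Big(1+\frac{\tau_*^2}{n^2}\Big).\tag{18}
$$

For the remaining lifetimes, let $Y=K-|A_{4n-1}|$. Since $L\le K/2$, we have $\mathbb EY\ge Ke^{-8nL/K}>1$. Lemma 1 gives $\operatorname{Var}Y\le\mathbb EY$. By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $1/8$.

For $j<4n$, we have $1/|A_j|-1/K\ge Y/(4nLK)$. On the event above, (14) and (17) therefore give, for all $\tau$ with $\tau_*\le C_1n$,

$$
\Gamma(\tau)\ge\frac Y{100KL\tau}\min\Big\{\frac{\tau^2}{n^2},1\Big\}\ge\frac{c\,\omega(8n)}{L\tau}\ln\Big(1+\frac{\tau_*^2}{n^2}\Big).\tag{19}
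$$

By (16), (18), and (19), the conditional error on this event is at least $c\,\Xi(8n)$. Averaging over the contacts and using (13) completes the proof. ∎

### D. The Exact Constant

We now let the local minimizers share one random walk and differ by fixed offsets, as the true parameters do in the experiments of [1]. We consider $\sigma_q\to0$ with $L$ and $M$ fixed. The population size $K$ may depend on $\sigma_q$ in any way. Constants may now depend on $L,M,\nu,\delta$ and the bounds below, but not on $K$ or $\sigma_q$.

**Assumption 4.** The minimizer is a random walk with a deterministic start. Its increments $q_i$ are i.i.d. and centered, with covariance $R_q\succeq c\sigma_q^2I$ and $\mathbb E\|q_i\|^4\le C\sigma_q^4$. There are deterministic vectors $b_k$ and matrices $H_k$, with $\|b_k\|\le C$ and $\sum_kb_k=0$, such that

$$
\|\nabla P_{k,i}(w)-b_k-H_k(w-w_i^o)\|\le C\|w-w_i^o\|^2.
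$$

Given the risks, $s_{k,i}$ has a fixed covariance $R_k\succeq cI$ and fourth moment at most $C$.

The risks need not be quadratic. Define

$$
F\triangleq\frac1K\sum_kH_kR_k^{-1}H_k,\qquad\Psi(\theta)\triangleq\frac{J_\theta(\theta)}{J_\theta'(\theta)},\qquad f(\lambda)\triangleq\sqrt{\frac\lambda K}\,\Psi\Big(\frac{2\sqrt\lambda\,K^{3/2}}L\Big),
$$

$$
\Pi\triangleq F^{-1/2}f\big(F^{1/2}R_qF^{1/2}\big)F^{-1/2}.\tag{20}
$$

We use the following standard facts [18, Chs. 9–10]. Both $J_\theta$ and $J_\theta'$ are positive on $(0,\theta]$, and the power series gives $\Psi(\theta)\to1$ as $\theta\to0$. As $\theta\to\infty$, we have $J_\theta(\theta)\sim\operatorname{Ai}(0)(2/\theta)^{1/3}$ and $J_\theta'(\theta)\sim|\operatorname{Ai}'(0)|(2/\theta)^{2/3}$, where $\operatorname{Ai}$ is the Airy function. Thus

$$
\Psi(\theta)\sim\mathfrak a\,(\theta/2)^{1/3},\qquad\mathfrak a\triangleq\frac{\operatorname{Ai}(0)}{|\operatorname{Ai}'(0)|}=1.3717\ldots\tag{21}
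$$

Let $N_j\triangleq K\pi_{j+1}$, the expected number of agents that have been able to report on data of age $j$. For $\lambda>0$, define a real time scale $n$ by

$$
\lambda n^2K(1-e^{-nL/K})=1.\tag{22}
$$

**Lemma 2.** *Let $\lambda\to0$, with $\alpha=nL/K$ converging in $[0,\infty]$, and let $\bar\jmath/n\to\infty$. There is a positive, exponentially decaying function $y$ such that the sequences*

$$
y_j=y(j/n),\qquad\phi_j=\frac{y_j\mathbf 1\{j\le\bar\jmath\}}{\sum_{t\le\bar\jmath}N_ty_t}
$$

*satisfy $N_j\phi_j\le(C/n)e^{-cj/n}$ and*

$$
\lambda\sum_{t\ge0}\Big(\sum_{j\ge t}N_j\phi_j\Big)^2+\sum_jN_j\phi_j^2\sim f(\lambda),\tag{23}
$$

$$
\frac{y_0^2}{\lambda^{-1}\sum_j(y_j-y_{j+1})^2+\sum_jN_jy_j^2}\sim f(\lambda).\tag{24}
$$

*Moreover, $f(\lambda)$ has order $\lambda n$.*

*Proof.* By (22), $n\to\infty$ and

$$
\lambda n^2N_j=\frac{1-(1-\alpha/n)^{j+1}}{1-e^{-\alpha}}\le C(1+j/n).
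$$

Put $v_\alpha(t)=(1-e^{-\alpha t})/(1-e^{-\alpha})$, with $v_0(t)=t$ and $v_\infty(t)=1$. If $\alpha\to\alpha_0$, then $\lambda n^2N_{\lfloor nt\rfloor}\to v_{\alpha_0}(t)$ for every $t>0$.

Let $y^{(\alpha)}$ be the decaying solution of $y''=v_\alpha y$ with $y'(0)=-1$. For $\alpha=0$ it is $\operatorname{Ai}(t)/|\operatorname{Ai}'(0)|$, and for $\alpha=\infty$ it is $e^{-t}$. Otherwise, Bessel's equation shows that it is proportional to

$$
J_\theta(\theta e^{-\alpha t/2}),\qquad\theta=\frac2{\alpha\sqrt{1-e^{-\alpha}}}.
$$

Consequently, $y^{(\alpha)}(0)=\sqrt{1-e^{-\alpha}}\,\Psi(\theta)$. By the two limits of $\Psi$, this value is continuous and positive on $[0,\infty]$. Equation (22) gives $\theta=2\sqrt\lambda K^{3/2}/L$ and $\lambda n\,y^{(\alpha)}(0)=f(\lambda)$.

Take $y=y^{(\alpha_0)}$ and $v=v_{\alpha_0}$. The differential equation gives

$$
\int_t^\infty vy=-y'(t),\qquad\int_0^\infty(y'^2+vy^2)=y(0).
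$$

By dominated convergence, $\sum_{j\le\bar\jmath}N_jy_j\sim1/(\lambda n)$, which yields the bound on $N_j\phi_j$. In the same way, the left side of (23) is asymptotic to $\lambda n\int(y'^2+vy^2)=\lambda n\,y(0)$. The denominator in (24) is asymptotic to $y(0)/(\lambda n)$. Both claims follow. ∎

**Theorem 3.** *Under Assumptions 1 and 4, there is a protocol, using $R_q$ and the matrices $H_k,R_k$ but not the offsets $b_k$, with*

$$
\limsup_{i\to\infty}\mathbb E\|w_i^o-w_i\|^2\le(1+o(1))\operatorname{Tr}\Pi.
$$

*Conversely, on the Gaussian quadratic problem with the same $R_q$ and $(b_k,H_k,R_k)$, every protocol has*

$$
\liminf_{i\to\infty}\mathbb E\|w_i^o-w_i\|^2\ge(1-o(1))\operatorname{Tr}\Pi.
$$

*Proof.* Write $\sigma=\sigma_q$. Choose $U$ such that

$$
UF^{-1}U^{\mathsf T}=I,\qquad UR_qU^{\mathsf T}=\operatorname{diag}(\lambda_1,\ldots,\lambda_M).
$$

Both $U$ and $U^{-1}$ are bounded, each $\lambda_p$ has order $\sigma^2$, and $U\Pi U^{\mathsf T}=\operatorname{diag}(f(\lambda_p))$. It suffices to argue along subsequences on which Lemma 2 applies to every coordinate.

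The $M$ time scales are comparable, and we let $n$ denote any one of them. By (22),

$$
c\sigma^{-2/3}\le n\le C\sigma^{-1},\qquad\sigma^2n\ge\frac c{Kn}.\tag{25}
$$

Since $\operatorname{Tr}\Pi$ has order $\sigma^2n$, we call a term *negligible* if its steady-state $L^2$ norm is $o(\sigma\sqrt n)$.

*Lower bound.* Let $\nabla Q_{k,i}(w)=H_k(w-w_i^o)+b_k+s_{k,i}$ and $Q_{k,i}(0)=0$, with Gaussian noise and increments. Reveal the $b_k$, and define $A_j$ as in Theorem 2. Given the contacts, the posterior precision $\Lambda$ of $(w_1^o,\ldots,w^o_{T+1})$ has the quadratic form

$$
\sum_{i=1}^{T+1}\|u_i-u_{i-1}\|^2_{R_q^{-1}}+\sum_{j<T}\sum_{k\in A_j}\|u_{T-j}\|^2_{H_kR_k^{-1}H_k},\qquad u_0=0.
$$

Matrix inversion is operator convex, so $\mathbb E\Lambda^{-1}\succeq(\mathbb E\Lambda)^{-1}$. In $\mathbb E\Lambda$, the inner sum becomes $N_j\|u_{T-j}\|_F^2$. The form therefore decouples in the coordinates defined by $U$.

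For any positive definite matrix $Z$ and any $u\ne0$, Cauchy–Schwarz gives $(Z^{-1})_{ii}\ge u_i^2/(u^{\mathsf T}Zu)$. Apply this in each coordinate with $i=T+1$, $u_{T+1}=y_0$, and $u_{T-j}=y_j$. As $T\to\infty$, the bound tends to the left side of (24). This proves the converse.

*A pilot estimate.* For the upper bound, divide time into epochs of $S=\lceil\sigma^{-5/4}\rceil$ rounds. The server keeps a pilot $z_e$ fixed during epoch $e$, and then sets

$$
z_{e+1}=z_e-\frac1{\delta SL}\sum_{i\in\text{epoch }e}\;\sum_{k\in\mathcal L_i}\nabla Q_{k,i}(z_e).
$$

Let $\eta_e=|z_e-w^o_{eS}|_4$. Given the risks, the gradient errors of successive rounds are martingale differences. Their $L^4$ norms are at most $C(1+\eta_e)$. Burkholder's inequality and the contraction used in Theorem 1 give

$$
\eta_{e+1}\le\big(1-1/\kappa+CS^{-1/2}\big)\eta_e+C\big(\sigma\sqrt S+S^{-1/2}\big).
$$

Hence, in steady state and for $i$ in epoch $e$ or $e+1$,

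$$
|z_e-w_i^o|_4=O(\sigma^{3/8}).\tag{26}
$$

*The estimator.* Let round $T$ lie in epoch $e$. Put $x=z_{e-1}$, and let $T-\bar\jmath$ be the first round of epoch $e-1$. Then $\bar\jmath\ge S$, so $\bar\jmath/n\to\infty$.

Let $e'$ be the largest multiple of $S$ with $e'\le e-S-2$. Put $x'=z_{e'}$ and

$$
c_k=\frac1S\sum_{i\in\text{epoch }e'}\nabla Q_{k,i}(x').
$$

The server polls these vectors during the $S^2$ rounds after epoch $e'$ and obtains $\widehat c$. With the weights of Lemma 2 in each coordinate, define

$$
H=\frac1K\sum_kH_k,\qquad W_k=F^{-1}H_kR_k^{-1},\qquad\Phi_j=U^{-1}\operatorname{diag}\big(\phi_j^{(1)},\ldots,\phi_j^{(M)}\big)U.
$$

The $W_k$ are bounded, and

$$
\frac1K\sum_kW_kH_k=I,\qquad\frac1K\sum_kW_kR_kW_k^{\mathsf T}=F^{-1},\qquad\sum_jN_j\Phi_j=I.
$$

The output is

$$
w_{T+1}=x-\sum_{j\le\bar\jmath}\Phi_j\sum_{k\in A_j}W_k\big(\nabla Q_{k,T-j}(x)-c_k\big)-H^{-1}\widehat c.\tag{27}
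$$

This is a valid protocol, because each $k\in A_j$ was contacted in or after round $T-j$, when $x$ and $x'$ were already available.

*Removing the sampling error.* Define

$$
d_{k,j}=W_k\big(\nabla Q_{k,T-j}(x)-s_{k,T-j}-c_k\big),\qquad\bar d_j=\frac1K\sum_kd_{k,j}.
$$

The offset $b_k$ cancels in $d_{k,j}$. By (26) and the Lipschitz condition, $|d_{\cdot,j}|_2=O(\sigma^{3/8}+S^{-1/2})=O(\sigma^{3/8})$.

These vectors are independent of the contacts in rounds $T-\bar\jmath,\ldots,T$. By Lemma 1, replacing $\sum_{k\in A_j}d_{k,j}$ with $N_j\bar d_j$ in (27) causes an $L^2$ error of at most

$$
C\sigma^{3/8}\sum_j\frac{N_j\|\Phi_j\|}{\sqrt{j+1}}=O\big(\sigma^{3/8}n^{-1/2}\big).\tag{28}
$$

This is negligible because $n\ge c\sigma^{-2/3}$.

*Linearization.* Let $\beta=\frac1K\sum_kW_kb_k$, and let $\bar w'$ be the average of $w_i^o$ over epoch $e'$. Assumption 4, (26), and Lemma 1 give, with remainders measured in $L^2$,

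$$
\begin{aligned}
\tfrac1K\textstyle\sum_kW_k\nabla P_{k,T-j}(x)&=\beta+x-w^o_{T-j}+O(\sigma^{3/4}),\\
\tfrac1K\textstyle\sum_kW_kc_k&=\beta+x'-\bar w'+O\big(\sigma^{3/4}+(KS)^{-1/2}\big),\\
H^{-1}\widehat c&=x'-\bar w'+O\big(\sigma^{3/4}+(KS)^{-1/2}+S^{-1}\big).
\end{aligned}
$$

The term $(KS)^{-1/2}$ is the average of the orthogonal noises $s_{k,i}(x')$ in epoch $e'$. All these remainders are negligible, by (25) and $n=o(S)$.

The only other part of $\bar d_j$ is the average of $W_k(s_{k,T-j}(x)-s_{k,T-j})$. These vectors are orthogonal across $(k,j)$ and have norm $O(\sigma^{3/8})$. After weighting by $N_j\Phi_j$, they contribute at most the order in (28).

Substituting into (27), the terms $x$, $\beta$, and $x'-\bar w'$ cancel. Up to a negligible term,

$$
w^o_{T+1}-w_{T+1}=\sum_{t\ge0}\Big(\sum_{j\ge t}N_j\Phi_j\Big)q_{T+1-t}+\sum_j\Phi_j\sum_{k\in A_j}W_ks_{k,T-j}.
$$

The two sums are uncorrelated. In the coordinates defined by $U$, their total covariance is diagonal, with entries given by the left side of (23). The MSD is therefore $(1+o(1))\operatorname{Tr}\Pi$. ∎

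## IV. Illustrative Cases

The statements below are evaluations of (3) and (20), not simulations.

**The price of partial participation.** Under Assumption 4, if $\sigma_qK^{3/2}/L\to0$, then $f(\lambda)\sim\sqrt{\lambda/K}$. Contacting $L$ agents is then asymptotically as good as collecting all data centrally. If $\sigma_qK^{3/2}/L\to\infty$, then (21) gives

$$
\Pi\sim\frac{\mathfrak a}{L^{1/3}}\,F^{-1/2}\big(F^{1/2}R_qF^{1/2}\big)^{2/3}F^{-1/2},\tag{29}
$$

which has order $\sigma_q^{4/3}$.

**Idle data are necessary.** Suppose agents use only the losses of rounds in which they are contacted, as in FedAvg or SCAFFOLD. The lower-bound argument of Theorem 3 then applies with $N_j=L$. Taking $y_j=e^{-j\sqrt{\lambda L}}$ gives $(1-o(1))\sqrt{\lambda/L}$, so no such method improves the order $\sigma_q$.

For example, take $K=10^6$, $L=100$, and $\nu\sigma_q/\sigma_s=10^{-5}$. These methods lose a factor of 100 against the centralized filter, whereas (4) gives $\Psi(200)\approx6.4$.

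**Three vectors nearly attain (29).** The upper-bound proof also applies to the kernel $y(t)=e^{-\gamma t}$. In the regime of (29), it replaces $\mathfrak a$ by

$$
\int_0^\infty\big[(1+\gamma t)^2+\gamma^4t\big]e^{-2\gamma t}\,dt=\frac5{4\gamma}+\frac{\gamma^2}4.
$$

At $\gamma^3=5/2$ this equals $1.3815\ldots$, within $0.8\%$ of the optimum. With exponential weights, an agent sends one discounted sum of its unreported terms for each of the two active pilots, together with its answer to the current poll.

**Unequal agents.** If agent $k$ uses $B_k$ independent samples per round, then $R_k$ scales as $1/B_k$. For otherwise identical agents, the bound in [1] is governed by the harmonic mean of these workloads. Under Assumption 4, the optimal error depends through $F$ on their arithmetic mean. The last term of (27) keeps the estimate centered on the equally weighted objective (1).

**Changing model variability.** Let $K\ge L/\sigma_q$, and fix $m$ and the other parameters. The function $(n/\tau)\ln(1+\tau^2/n^2)$ is at most 1 and tends to zero as $n\to\infty$. By dominated convergence, the last term of (3) is $o(1/n)$. Taking $n=\lceil a/\sigma_q\rceil$ with $a$ arbitrarily small shows that

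$$
\mathcal R=o(\sigma_q).
$$

The optimized bound (2) is thus improved by an unbounded factor for every fixed stationary law of model variability.

If $\sigma_s>0$ and $\int\tau\,dm<\infty$, then $\mathcal R$ has order $\sigma_q^{4/3}$. If $dm\propto\tau^{-1-\gamma}d\tau$ with $0<\gamma<1$, it has order $\sigma_q^{(2+2\gamma)/(2+\gamma)}$. Every exponent between $1$ and $4/3$ therefore occurs.

## V. Conclusion

We characterized the tracking error attainable under uniform partial participation. Using the data of idle rounds reduces both noise terms in the FedAvg bound, and the remaining cost of model variability is set by its lifetimes. When the local risks move together, the exact limit moves from the centralized Kalman error to a four-thirds law as the population grows.

These gains require local storage and more gradient evaluations per contact. Theorems 1 and 2 do not settle the dependence on the condition number, and the protocols are tuned with knowledge of the problem parameters. The exact constant for changing offsets remains open.
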